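# Random Probabilistic Finite Automata: A Regularity Threshold and Iterated-Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a random probabilistic finite automaton recognizes a regular language. The automaton has $n$ states, $k$ letters and independent Dirichlet transition rows. Almost surely, either membership in its language depends on boundedly many final letters, or the language is not recursively enumerable. For uniformly random stochastic matrices, half of the states accepting and cut point $1/2$, the transition occurs at $k=\sqrt n$. If $k/\sqrt n\to c$, the probability of nonregularity tends to $1-e^{-\lambda/\sqrt{2\pi}}$, where $\lambda$ is the largest solution of $\lambda=c\int(1-e^{-\lambda\varphi(x)})\,dx$ and $\varphi$ is the standard normal density. This limit is positive exactly when $c>1$. In the same range of alphabet sizes, a language that is regular depends on the last $\log^*n+O(1)$ letters of its input, in probability, and on no fewer.

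## 1 Introduction

A probabilistic finite automaton (PFA) defines a language by comparing acceptance probabilities with a cut point. Rabin [1] showed that this language need not be regular. Examples of nonregularity use specially designed matrices, and say little about a typical large automaton.

Dhayalkar [2] trains feedforward simulators on random PFAs. The transition rows are Dirichlet, the start state is fixed, the accepting set is random, and strings are labeled at the cut point $1/2$. The two configurations are $(n,k)=(6,2)$ and $(50,26)$. That paper recalls that cut-point languages can be nonregular, but does not ask which languages its sampler produces. We ask: **how likely is the language of a Dirichlet PFA to be regular, and how much of its input does it remember?**

Two effects compete. Looking one letter further into the past multiplies the number of histories by $k$, and shrinks their influence by a factor of order $n^{-1/2}$. This suggests a branching process that is critical when $k$ has order $\sqrt n$. However, nonregularity concerns arbitrarily long words, in which the same $k$ matrices recur, so the independence behind this picture runs out. We prove that the branching process nevertheless gives the exact limit.

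Our contributions are the following.

- **A dichotomy** at every size, including an almost sure converse to Rabin's isolated cut-point theorem (Proposition 4.1).
- **The limiting probability of regularity**, with its exact threshold (Theorem 5.1(1)). This is the central result.
- **The memory of the regular languages**, up to an additive constant (Theorem 5.1(2)).
- **Consequences for random accepting sets**, as used in [2] (Corollary 6.1).

## 2 Related Work

### 2.1 Cut-Point Languages

Rabin [1] proved that an isolated cut point gives a regular language, and a definite one when all transition probabilities are positive. Deciding isolation is $\Sigma^0_2$-complete [3]. Two states and two letters already give uncountably many languages at a fixed cut point [4]. These results concern individual automata or constructed families.

### 2.2 Random Automata and Random Stochastic Matrices

Van der Poel et al. [5] observed experimentally that random unweighted automata tend to give strictly local languages, and cautioned against using them as benchmarks. Carrasco and Yovine [6] study minimality of random Moore automata. Chafaï [7] determined the limiting singular value distribution of one uniform stochastic matrix, whose scale is $n^{-1/2}$.

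### 2.3 Self-Affine Sets

The limiting acceptance probabilities of a PFA with positive matrices form a projection of a self-affine set. The closest results are those of Feng and Xie [8] and Morris and Sert [9]. For fixed linear parts and almost all translations, they find the dimension of such a projection and give criteria for positive measure. Bárány, Käenmäki and Kolossváry [10] obtain dimensions under separation and irreducibility assumptions. These theorems do not give the probability of covering a prescribed point.

We borrow Falconer's idea of randomizing translations [11], and the Fourier form of the transversality method [12]. Our limiting branching process has a rank-one kernel in the sense of [13].

### 2.4 Summary

We know of no earlier threshold or limit law for regularity of random PFAs. The main new ingredient is a coverage estimate that is uniform in the dimension and strong enough to identify an exact probability.

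## 3 Preliminaries and Formal Definitions

**Definition 3.1 (Dirichlet PFA).** Fix $\alpha\ge1$. The states are $1,\dots,n$, the start state is $1$, and the accepting set $F$ is nonempty and proper. For each letter $a$ of a $k$-letter alphabet $\Sigma$, the matrix $T^a$ has Dirichlet$(\alpha,\dots,\alpha)$ rows, all independent. The case $\alpha=1$ is the uniform law on stochastic matrices. For $w=a_1\cdots a_\ell$ and a cut point $\tau\in(0,1)$, put
$$T^w=T^{a_1}\cdots T^{a_\ell},\qquad v_w=T^w\mathbf 1_F,\qquad f(w)=v_w(1),\qquad L=\{w:f(w)>\tau\}.$$
The cut point is *isolated* if $\inf_w|f(w)-\tau|>0$.

**Definition 3.2 (Memory).** A word $w$ is *undecided* if $\Sigma^*w$ meets both $L$ and its complement. The *memory* $d(L)$ is the least length at which no word is undecided, or $\infty$ if there is none. The language is *definite* if $d(L)<\infty$. Definite languages are regular.

**Definition 3.3 (Limit Set).** Let $I_w=[\min v_w,\max v_w]$. Then $I_{aw}\subseteq I_w$, and for positive matrices the lengths tend to zero uniformly as $|w|\to\infty$. The suffixes of a left-infinite word $\omega$ therefore determine a point $f(\omega)$. The compact set of these points is $K$.

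**Definition 3.4 (Scales and Positions).** Let $\rho=(\alpha n+1)^{-1/2}$, $c_n=k\rho$ and $p=|F|/n$. Let $\pi$ be the uniform probability row vector. For a column vector $v$, using the Euclidean norm, set
$$m(v)=\pi v,\qquad \tilde v=v-m(v)\mathbf 1,\qquad s(v)=\rho\|\tilde v\|/n.$$
Write $m_w=m(v_w)$, $s_w=s(v_w)$, $\pi_w=\pi T^w$, and
$$r_j=s(\mathbf 1_F)\rho^j,\qquad y_w=(\tau-m_w)/r_{|w|}.$$
For the empty word, $y_\varepsilon=(\tau n-|F|)/(\rho\sqrt{np(1-p)})$. A word is *simple* if its letters are distinct.

**Definition 3.5 (Survival Parameter).** With $\varphi$ the standard normal density, let
$$\Phi_c(\lambda)=c\int_{\mathbb R}\bigl(1-e^{-\lambda\varphi(x)}\bigr)\,dx,$$
and let $\lambda(c)$ be its largest nonnegative fixed point. The map is increasing, strictly concave and sublinear, with slope $c$ at zero. So $\lambda(c)>0$ exactly when $c>1$, and iteration from any positive value converges to $\lambda(c)$. Set $\lambda(0)=0$ and $\lambda(\infty)=\infty$.

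**Remark 3.6 (Conventions).** Unless stated otherwise, $n\to\infty$, $c_n\to c\in(0,\infty)$, and $p$ stays in a compact subset of $(0,1)$. Then $r_0\asymp1/n$. Estimates are uniform in $\tau$ and $F$. The notation $\tilde O$ hides powers of $\log n$, and *negligible* means of probability $\exp(-\Omega(\log^4n))$. The number of logarithms needed to bring $n$ to at most $1$ is $\log^*n$. We put
$$M=\lceil\log^2n\rceil,\qquad R_n=\log^5n,\qquad g_n=2\log^*n.$$

## 4 Theoretical Framework

**Proposition 4.1 (Almost Sure Dichotomy).** For every $n\ge2$ and $k\ge1$, almost surely the following are equivalent: $L$ is regular; $L$ is definite; $L$ is recursively enumerable; $\tau$ is isolated; $\tau\notin K$.

*Proof.* See Appendix A.1.

Explanation: Regularity becomes the question of whether a random compact set misses one point.

Relation to Prior Work: The implication from isolation to definiteness is Rabin's [1]. Using the countability of a language class also goes back to that paper.

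**Lemma 4.2 (Contraction).** There is an absolute constant $B\ge1$ such that the following hold outside a negligible event.

(a) $\|T^a-\mathbf 1\pi\|\le B\rho$ for every letter $a$. Consequently, for all words $x,w$,
$$s_{aw}\le B\rho s_w,\qquad \|\pi_x-\pi\|\le 2B\rho/\sqrt n,\qquad |m_{xw}-m_w|\le2B\sqrt n\,s_w.$$

(b) $|s_w/r_{|w|}-1|\le n^{-1/4}$ for all simple $w$ with $|w|\le M$.

(c) $|m_{aw}-m_w|\le s_w\log^4n$ whenever $|w|\le M$ and $a$ does not occur in $w$.

The same bounds hold with any deterministic nonconstant vector in place of $\mathbf 1_F$.

**Lemma 4.3 (Anti-Concentration).**

(a) Given $\tilde v_a$, the variable $m_a$ has density at most $\Gamma_a=\Gamma(\tilde v_a)$, where $\mathbb E\Gamma_a=O(n)$.

(b) There is an event $G$ with negligible complement such that $\mathbb P(G,\ |y_w|\le t)\le Ct\rho^{|w|}$ for every nonempty $w$ and every $t>0$.

*Proofs.* See Appendices A.2 and A.3.

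Explanation: The first lemma identifies the contraction rate $\rho$. The second also applies to words with repeated letters.

### 4.1 The Tree of Suffixes Near the Cut Point

Let $\mathcal T(R,g)$ consist of the words of length at most $g$ whose nonempty suffixes $u$ all satisfy $|y_u|\le R$. It is a tree in which $aw$ is a child of $w$, and $w$ has position $y_w$.

Let $\mathcal B(R)$ be the following branching process. It starts with one particle at $y_\varepsilon$. The children of a particle at $x$ form a Poisson process on $[-R,R]$ of constant intensity $c_n\varphi(x)$.

**Proposition 4.4 (Branching Approximation).** Let $1\le R\le R_n$ and $g\le g_n$. There is a coupling under which, with probability $1-O(n^{-1/9})$, all words of $\mathcal T(R,g)$ are simple and this tree agrees with $\mathcal B(R)$ through generation $g$, positions included.

**Lemma 4.5 (Memory and Height).** Let $1\le g\le g_n$. With probability $1-\tilde O(\rho)$,
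$$d(L)>g+4\ \Longrightarrow\ \mathcal T(R_n,g)\text{ reaches generation }g\ \Longrightarrow\ d(L)>g.$$
Also, outside a negligible event, $|f(w)-p|\le R_nr_0$ for all $|w|\ge3$.

*Proofs.* See Appendices A.4 and A.5.

Explanation: Extinction of the branching process forces regularity. The converse requires control of infinitely many generations.

### 4.2 From Finite Depth to Infinite Depth

Let $v$ satisfy $m(v)=0$ and $s(v)=1$. Define $m_w$ and the limit set $K(v)$ using $v$ in place of $\mathbf 1_F$. Let $H(v)$ be the set of $t\notin K(v)$ for which at least $N$ simple words $w$ of length $g$ satisfy $|m_w-t|\le R\rho^g$.

**Proposition 4.6 (Coverage).** Fix $c>1$ and $R,g,N\ge1$. With $|\cdot|$ denoting Lebesgue measure,
$$\limsup_{n\to\infty}\ \sup_v\ \mathbb E\min\{1,|H(v)|\}\le C(c,R)\,\frac{c^g}{N^2}.$$

*Proof.* See Appendix A.6.

Explanation: Most points approached by many more than $c^{g/2}$ words of length $g$ belong to the limit set. A surviving branching process supplies nearly $c^g$ such words.

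Relation to Prior Work: Randomizing translations, as in [8, 9, 11], loses a power of $n$ here, because a stochastic matrix has little room to move. We use it only beyond depth of order $\log^2n$, where exponential growth absorbs the loss. At smaller depths we use the linearity of $m_w$ in each matrix of a simple word.

## 5 Regularity and Memory of Random PFAs

**Central result.** The preceding estimates combine into a limit law.

**Theorem 5.1 (Regularity Threshold and Memory).** Fix $\alpha\ge1$. Suppose that $p$ stays in a compact subset of $(0,1)$, and that
$$\frac{k}{\sqrt{\alpha n}}\to c\in[0,\infty],\qquad \frac{\sqrt\alpha\,(\tau n-|F|)}{\sqrt{p(1-p)}}\to y\in\mathbb R.$$

1. **(Regularity)** $\ \mathbb P(L\text{ is not regular})\to1-e^{-\lambda(c)\varphi(y)}$.
2. **(Memory)** If $0<c<\infty$, then
$$\lim_{j\to\infty}\limsup_{n\to\infty}\ \mathbb P\bigl(L\text{ is regular and }|d(L)-\log^*n|>j\bigr)=0.$$

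*Proof.* See Appendix A.7.

Explanation: Take $\alpha=1$, $|F|=n/2$ and $\tau=1/2$. The language is regular with probability tending to one when $c\le1$, including at the critical value. Since $\Phi_c(\lambda)=c\lambda-c\lambda^2/(4\sqrt\pi)+O(\lambda^3)$, the limiting probability of nonregularity is asymptotic to $2\sqrt2\,(c-1)$ as $c\downarrow1$. It stays below one for every finite $c$.

The iterated logarithm arises because $\Phi_c(\lambda)\asymp\sqrt{\log\lambda}$ for large $\lambda$. The automaton typically remembers either about $\log^*n$ letters or unboundedly many.

## 6 Consequences for Experiments

In [2] the accepting set is also random. We take it to be a uniformly random subset of the states, independent of the matrices.

**Corollary 6.1 (Random Accepting Sets).** Let $\tau=1/2$ and $c_n\to c\in(0,\infty)$. With probability $1-\tilde O(n^{-1/2})$, all strings of length at least three have the same label. Moreover,
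$$\mathbb P(L\text{ is not regular})=\sqrt{\frac{2}{\pi n}}\left(\sum_{i\equiv n\ (\mathrm{mod}\ 2)}\Bigl(1-e^{-\lambda(c)\varphi(i\sqrt\alpha)}\Bigr)+o(1)\right),$$
where $i$ ranges over the integers.

*Proof.* See Appendix A.8.

Explanation: In this regime a constant classifier is usually correct on all strings of length at least three. High accuracy on thresholded labels therefore does not establish that the transitions were learned.

The Dirichlet parameter is not specified in [2]. For $\alpha=1$, its two configurations have $c_n\approx0.76$ and $c_n\approx3.64$, on opposite sides of the threshold.

## 7 Conclusion

Regularity of a Dirichlet PFA has a phase transition at $\sqrt{\alpha n}$ letters. The fixed point of one scalar map gives the limiting probability of regularity, and the time its iterates take to become bounded gives the memory.

## 8 Limitations

Apart from Proposition 4.1, the results are asymptotic and give no numerical guarantee at $n=6$ or $n=50$. We report no experiments. The proofs use log-concavity, hence $\alpha\ge1$, and do not treat the $\varepsilon$-transitions added in some experiments of [2]. The dichotomy concerns real entries, since rational entries and a rational cut point always give a decidable language.

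## 9 Broader Impact

This work is theoretical. It suggests that benchmarks built from random PFAs should report constant and short-suffix baselines.

## A Appendix

We use the following standard facts. In the first three, $X$ is log-concave with mean $0$, variance $1$ and characteristic function $\psi$.

**(F1)** The density of $X$ is at most $1$, $\mathbb P(|X|>t)\le e^{1-t}$, and each sign has probability at least $1/e$ [14, §5].

**(F2)** $|\psi(t)|^2\le(1+t^2/100)^{-1}$. Indeed, unimodality and (F1) give $|\psi(t)|\le2/|t|$, which suffices for $|t|\ge4$. Cramér's inequality [15, Ch. I] turns the bound $1/2$ on that range into $|\psi(t)|\le1-3t^2/512$ for $|t|<4$.

**(F3)** The normalized sum of $n$ independent copies of $X$ has density $\varphi+O(n^{-1/2})$, uniformly in the point and the law. This follows by Fourier inversion, using the third-moment expansion for $|t|\le\kappa\sqrt n$, with $\kappa$ a small constant, and (F2) elsewhere.

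**(F4)** A matrix with $n$ i.i.d. isotropic log-concave rows in $\mathbb R^{n-1}$ has norm $O(\sqrt n)$ with probability $1-e^{-\Omega(\sqrt n)}$ [16, Cor. 3.8].

**(F5)** A superposition of independent random points, present with probabilities $q_a$, is within total variation $\sum q_a^2$ of the Poisson process with the same intensity. The distance between two Poisson processes is at most the variation norm of the difference of their intensities [17].

A Dirichlet row is log-concave, with mean $\pi$ and covariance $(\rho^2/n)(I-\mathbf 1\pi)$. Thus, for a fixed nonconstant $v$ and a Dirichlet matrix $T$, the variables $X_i=((Tv)_i-m(v))/(\sqrt n\,s(v))$ are i.i.d. and satisfy (F1)–(F3). With bars denoting averages over $i$,
$$m(Tv)-m(v)=s(v)\sqrt n\,\overline X,\qquad s(Tv)^2=\rho^2s(v)^2\bigl(\overline{X^2}-\overline X^{\,2}\bigr).\tag{1}$$

### A.1 Proof of Proposition 4.1: Almost Sure Dichotomy

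Almost surely all entries are positive. Let $K_w$ be the set of values $f(\omega w)$. We first show that, for fixed $\omega$ and $w$, each of $f(\omega)$, $\min K_w$ and $\max K_w$ equals $\tau$ with probability zero.

Choose a row vector $b$ with $b\mathbf 1=0$ and $b\mathbf 1_F=1$. Apply to every matrix the affine bijection
$$T\mapsto(I-t\mathbf 1b)\,T\,(I+t\mathbf 1b)=T+t\mathbf 1b(I-T).$$
It preserves row sums and changes a limiting product $\mathbf 1q$ into $\mathbf 1(q+tb)$. So it adds $t$ to every $f(\omega)$.

If one of the three level sets had positive Lebesgue measure, it would contain a compact set of positive tuples with positive measure. For small $t$, the images of this set would be uncountably many disjoint sets of positive measure. This is impossible.

Now let $L_0$ be a language that is not definite. Its undecided words form an infinite suffix-closed set. By König's lemma there is $\omega$, depending only on $L_0$, all of whose suffixes are undecided. If $L=L_0$, then $\tau\in I_w$ for each of these suffixes, so $f(\omega)=\tau$. Hence $\tau\notin K$ implies definiteness, and each nondefinite language has probability zero. There are countably many recursively enumerable languages, so almost surely $L$ is definite if it is one of them.

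If $L$ is definite and $|w|=d(L)$, then $K_w$ lies weakly on one side of $\tau$. So $\tau\in K$ would make $\tau$ an endpoint of some $K_w$, which has probability zero.

Finally, for nonempty $w$, $f(w)$ is a nonconstant polynomial in the entries, as matrices with equal rows show. Thus almost surely no $f(w)$ equals $\tau$. The subsequential limits of $f(w)$ as $|w|\to\infty$ form $K$, so isolation is equivalent to $\tau\notin K$. ∎

### A.2 Proof of Lemma 4.2: Contraction

The rows of $(\sqrt n/\rho)(T^a-\mathbf 1\pi)$ are isotropic in $\mathbf 1^\perp$, so (F4) gives the norm bound. The consequences follow from the identities
$$T^av=m(v)\mathbf 1+(T^a-\mathbf 1\pi)\tilde v,\qquad \pi_{xa}-\pi=\pi_x(T^a-\mathbf 1\pi),\qquad m_{xw}-m_w=(\pi_x-\pi)\tilde v_w.$$
In the second, use $\|\pi_x\|\le2/\sqrt n$ inductively.

For (b), truncate the $X_i$ in (1) at $\log^4n$ and apply Hoeffding's inequality. Outside a negligible event, prepending a new letter multiplies $s_w$ by $\rho(1+O(n^{-1/3}))$. Multiply at most $M$ such factors.

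Part (c) is (F1) applied to $\sqrt n\,\overline X$. In both parts, the union over $e^{O(\log^3n)}$ words remains negligible. ∎

### A.3 Proof of Lemma 4.3: Anti-Concentration

Row $i$ of $T^a$ can be written as $V_iP_i+(1-V_i)Q_i$. Here $P_i$ and $Q_i$ are Dirichlet on $F$ and its complement, and $V_i$ is Beta with parameters $b_1=\alpha|F|$ and $b_2=\alpha(n-|F|)$. All are independent, and $v_a=V$.

(a) Let $\beta$ be the Beta density. Given $\tilde V$, the density $q(t)$ of $m_a$ is proportional to $\prod_i\beta(\tilde V_i+t)$. It vanishes at the ends of its support, so
$$\sup q\le\int|q'|=\mathbb E\Bigl[\,\Bigl|\sum_i\frac{\beta'}{\beta}(V_i)\Bigr|\ \Big|\ \tilde V\Bigr]=:\Gamma_a.$$
Unconditionally, the summands are independent and centered, with variance
$$(b_1+b_2-1)(b_1+b_2-2)\Bigl(\frac1{b_1-2}+\frac1{b_2-2}\Bigr)=O(n).$$
Thus $\mathbb E\Gamma_a=O(n)$.

(b) Let $G$ be the event that $\|T^b-\mathbf 1\pi\|\le B\rho$ and $|I_b|\le1/4$ for every letter $b$. It is a convex set of tuples. Its complement is negligible by Lemma 4.2 and (F1).

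Let $a$ be the last letter of $w$. Condition on $\tilde V,P,Q$ and the other matrices. Then $T^a$ is affine in $m_a$ with derivative $P-Q$, and $G$ restricts $m_a$ to an interval. On it,
$$\frac{dm_w}{dm_a}=1+\sum_{w=xaz,\ z\ne\varepsilon}\pi_x(P-Q)v_z.$$
Each summand has modulus at most $|I_z|$. This is at most $1/4$ when $|z|=1$, and at most $2\sqrt n(B\rho)^{|z|}$ otherwise. The derivative is therefore at least $1/2$ for large $n$. Hence the probability in question is at most $4t\,r_{|w|}\,\mathbb E\Gamma_a=O(t\rho^{|w|})$. ∎

### A.4 Proof of Proposition 4.4: Branching Approximation

Every constant raised to the power $g_n$ is $\tilde O(1)$.

**1. Repeated letters.** There are at most $j^2k^{j-1}$ nonsimple words of length $j$. By Lemma 4.3(b), with probability $1-\tilde O(\rho)$,
$$\text{every word with }|w|\le g_n+4\text{ and }|y_w|\le R_n\text{ is simple.}\tag{2}$$

**2. Letters shared between branches.** Call a suffix-closed set *clean* if its nonempty words have distinct first letters. Let $\mathsf D$ be the law of one matrix, and put
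$$E_u=\{T:|\tau-m(Tv_u)|\le Rr_{|u|+1}\},\qquad \Delta=k\sum_{\{u,u'\}}\mathsf D(E_u\cap E_{u'}).$$
The sum is over pairs of distinct words of length less than $g$ whose suffixes together form a clean set.

Fix such a pair, with longest common suffix $z$. After interchanging the words if necessary, $u'=xbz$, where the letter $b$ occurs once in $u'$ and not in $u$. Choose a letter $a$ in neither word. Then
$$\mathbb E\,\mathsf D(E_u\cap E_{u'})=\mathbb P(|y_{au}|\le R,\ |y_{au'}|\le R).$$

Condition on all matrices except $T^b$. This fixes $y_{au}$ and $s_z$. The variable $m_{au'}=\pi_{ax}T^bv_z$ is log-concave with variance $n\|\pi_{ax}\|^2s_z^2\ge s_z^2$. By (F1) and Lemmas 4.2(b) and 4.3(b), the displayed probability is at most
$$CR\rho^{|u|+1}\cdot R\rho^{|u'|+1-|z|}$$
plus a negligible term. There are at most $k^{|u|+|u'|-|z|}$ pairs with these three lengths. Therefore $\mathbb E\Delta=\tilde O(k\rho^2)=\tilde O(\rho)$.

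Suppose (2) holds and $\mathcal T$ is not clean. Choose distinct $au,au'\in\mathcal T$ of least total length. Then $\{u,u'\}$ is one of the pairs above, and $a$ occurs in neither word. This has probability at most $\mathbb E\Delta$. So $\mathcal T$ is clean with probability $1-\tilde O(\rho)$.

**3. Coupling.** Reveal $\mathcal T$ through generation $j<g$, together with the matrices of the letters used so far. The unused matrices are then independent. Each has law $\mathsf D$ conditioned to avoid $E_u$ for all revealed $u$ with $|u|<j$.

Suppose the revealed tree is clean, satisfies Lemma 4.2(b), and has at most $J=n^{1/8}$ vertices. Let $u$ be one of them. By (1) and (F3), under $\mathsf D$ the position of a child of $u$ has density
$$\rho\bigl(\varphi(y_u-\rho t)+O(n^{-1/4})\bigr)=\rho\bigl(\varphi(y_u)+O(n^{-1/4})\bigr),\qquad |t|\le R.$$
In particular, $\mathsf D(E_u)=O(R\rho)$.

Some unused letter gives two children with conditional probability $O(\Delta)$. Consider the children from unused letters that give exactly one. Their intensity differs from the one prescribed by $\mathcal B(R)$ by
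$$O\bigl(JRn^{-1/4}+J^2R^2\rho+\Delta\bigr)$$
in variation norm. The first term is the density error. The second accounts for the omitted letters and for normalizing the conditioned law. The third accounts for overlaps of the sets $E_u$. By (F5), passing to a Poisson process costs another $O(J^2R^2\rho)$. A child from a used letter would violate cleanliness.

Couple successive generations in this way. Through generation $g$, the process $\mathcal B(R)$ has expected size $\tilde O(1)$, so its size exceeds $J$ with probability $\tilde O(n^{-1/8})$. The expected errors sum to $\tilde O(n^{-1/8})$. ∎

### A.5 Proof of Lemma 4.5: Memory and Height

**From the tree to memory.** Let $w$ be simple of length $g$. Condition on its matrices, and suppose $|y_w|\le R_n$ and $s_w\ge r_g/2$. For $b$ not in $w$, the values $f(bw)$ are independent and log-concave, with mean $m_w$ and standard deviation $\sqrt n\,s_w$.

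Since $|\tau-m_w|\le2R_ns_w$, (F1) shows that each exceeds $\tau$ with probability in $[1/3,2/3]$. So $w$ is undecided except with probability $2(2/3)^{k-g}$. A union bound, (2) and Lemma 4.2(b) give the second implication.

**From memory to the tree.** Assume the conclusions of Lemma 4.2. Let $|w|=\ell\le g_n+4$ and $t\in I_w$, and let $w_j$ be the suffix of length $j$. We have $|t-m_w|\le\|\tilde v_w\|\le nB^\ell r_{\ell-1}$. Part (a) then gives
$$|t-m_{w_j}|\le3B^\ell\sqrt n\,r_j\qquad(j\le\ell-2).\tag{3}$$
If $j\le\ell-3$ and the first letter of $w_{j+1}$ does not occur in $w_j$, then part (c) and (3) at $j+1$ give
$$|t-m_{w_j}|\le(B^j\log^4n+3B^\ell)\,r_j\le R_nr_j.\tag{4}$$
Taking $\ell=3$ and $j=0$ proves the last assertion of the lemma, since the intervals are nested.

At most $j^4k^{j-2}$ words of length $j$ have at most $j-2$ distinct letters. Take $j=g+2$. By Lemma 4.3(b), the probability that one of them has $|y_w|\le3B^{g+4}\sqrt n$ is $\tilde O(\sqrt n/k^2)=\tilde O(\rho)$. Exclude this event and assume (2).

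If $d(L)>g+4$, some $w$ of length $g+4$ has $\tau\in I_w$. By (3), $w_{g+2}$ has at least $g+1$ distinct letters. So one of its first two letters does not recur to its right. By (4), $|y_{w_{g+1}}|\le R_n$ or $|y_{w_g}|\le R_n$. That word is simple by (2), so (4) also applies to all its proper suffixes. Thus $w_g\in\mathcal T(R_n,g)$. ∎

### A.6 Proof of Proposition 4.6: Coverage

Here $v_w=T^wv$ and $r_j=\rho^j$. All estimates are uniform in $v$. Put $\delta=n^{-10}$ and $\Xi=\rho^{-M/2}$. Fix $\eta\in(0,1)$ with $(1-\eta)^2c>1$.

**1. Gaussian translations.** Let $(S^a)$ be a Dirichlet tuple, and let $\gamma^a$ be independent standard Gaussian row vectors in $\mathbf 1^\perp$. Set
$$T^a=S^a+\delta\,\mathbf 1\gamma^a.$$
Each entry of $S$ has density $O(n)$. So with probability $1-o(1)$, all entries of $S$ exceed $n^{-4}$ and all entries of $\gamma$ have modulus at most $n$. The translation then changes the joint Dirichlet density by a factor $1+O(kn^2\cdot n^{-5})$.

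Thus the law of $T$ is within $o(1)$ of the Dirichlet law in total variation. We may work with $T$, discarding the event of probability $o(1)$ that it is not positive.

The vectors $\tilde v_w$ are the same for $S$ and $T$, and
$$f_T(\omega)=f_S(\omega)+\delta\sum_{az\text{ a suffix of }\omega}\gamma^a\tilde v_z.\tag{5}$$
When $S$ satisfies Lemma 4.2(a), this series defines $f_T$ for every $\gamma$.

**2. A measure on infinite words.** We claim that with probability $1-o(1)$, *every* vector $x$ has at least $(1-\eta)k$ letters $a$ satisfying
$$s(S^ax)\ge(1-\eta)\rho\,s(x).\tag{6}$$

For fixed $x$ and $a$, the version with $\eta/2$ fails with probability $e^{-\Omega(n)}$. This follows from (1), the lower-tail bound for the nonnegative variables $X_i^2$, and Bernstein's inequality for $\overline X$. So it fails for at least $\eta k$ letters with probability at most $2^ke^{-\Omega(kn)}$. Take a union bound over an $\eta/(2B)$-net of the unit sphere of $\mathbf 1^\perp$, which has size $e^{O(n)}$. Lemma 4.2(a) extends the bound from the net to all $x$.

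Fix $S$ satisfying this claim and Lemma 4.2. Generate $\omega$ from right to left. Its last $M$ letters form a uniform simple word. Thereafter, given the suffix $z$, choose the next letter uniformly among those satisfying (6) for $v_z$. Every possible suffix $z$ of length $j$ then satisfies
$$\mathbb P(\omega\text{ ends in }z)\le((1-\eta)k)^{-j},\qquad s_z\ge((1-\eta)\rho)^j.\tag{7}$$
Let $\mu$ be the law of $f_T(\omega)$ given $S$ and $\gamma$. For positive $T$, it is supported on $K(v)$.

**3. High frequencies.** Let distinct $\omega,\omega'$ have longest common suffix $z$, with $\omega$ ending in $az$. By (5), the coefficient of $\gamma^a$ in $f_T(\omega)-f_T(\omega')$ is $\delta(\tilde v_z+e)$, where
$$\|e\|\le2\sum_{i\ge1}(B\rho)^i\|\tilde v_z\|\le\tfrac12\|\tilde v_z\|.$$
The difference is therefore Gaussian with variance at least $\delta^2\|\tilde v_z\|^2/4\ge2\delta^2s_z^2$.

Put $b_j=\delta((1-\eta)\rho)^j$. Averaging over independent $\omega,\omega'$ and using (7) gives
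$$\mathbb E_\gamma|\hat\mu(\xi)|^2\le\sum_{j\ge0}((1-\eta)k)^{-j}e^{-b_j^2\xi^2}.$$
Hence
$$\mathbb E_\gamma\int_{|\xi|>\Xi}|\hat\mu|^2\le\frac C\delta\sum_{j\ge0}\bigl((1-\eta)^2c_n\bigr)^{-j}e^{-b_j^2\Xi^2}=o(1).\tag{8}$$
Indeed, $b_j\Xi\ge n$ for $j\le M/4$, and the remaining terms total $n^{10}e^{-\Omega(\log^2n)}$. In particular, $\mu$ almost surely has a density $h\in L^2$.

**4. Lower frequencies.** Let $\nu$ be the law of $m(T^wv)$ for a uniform simple word $w$ of length $M$. It depends only on $T$. By Lemma 4.2(a), with probability $1-o(1)$,
$$\int_{|\xi|\le\Xi}|\hat\mu-\hat\nu|^2\le C\,\Xi^3\,n\,(B\rho)^{2M}=o(1).\tag{9}$$

We estimate $\hat\nu$ under the exact Dirichlet law. Take distinct simple $w,w'$ of length $M$. Let their longest common suffix $z$ have length $j$, and write $w=xaz$. Condition on all matrices except $T^a$, whose rows we call $D_i$. If $a$ occurs in $w'$, then $w'=x'az'$ with $|z'|>j$, and
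$$m_w-m_{w'}=\sum_iD_i\bigl(\pi_x(i)v_z-\pi_{x'}(i)v_{z'}\bigr).$$
Otherwise the same holds, up to an additive constant, without the second term. The coefficients do not depend on $T^a$, because both words are simple.

Apply Lemma 4.2 to the other letters. Outside a negligible event, $s_z\ge\rho^j/2$ and $s_{z'}\le2\rho^{j+1}$, and all but $O(1)$ coordinates of $\pi_x$ and $\pi_{x'}$ lie in $[1/(2n),2/n]$. So at least $n/2$ of the independent log-concave summands have standard deviation at least $\rho^j/(5\sqrt n)$. By (F2), the conditional characteristic function has modulus at most
$$\Bigl(1+\frac{\xi^2\rho^{2j}}{2500n}\Bigr)^{-n/4}\le\frac1{1+10^{-4}\xi^2\rho^{2j}}.$$
Two independent uniform simple words share their last $j\le M$ letters with probability at most $2k^{-j}$. Therefore
$$\mathbb E|\hat\nu(\xi)|^2\le\sum_{j<M}\frac{2k^{-j}}{1+10^{-4}\xi^2\rho^{2j}}+2k^{-M}+e^{-\Omega(\log^4n)}.$$
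The last two terms have integral $o(1)$ over $[-\Xi,\Xi]$.

Let $A=R+4+4B$, let $\chi$ be the uniform density on $[-A\rho^g,A\rho^g]$, and set
$$Y=\int_{|\xi|\le\Xi}|1-\hat\chi|^2|\hat\nu|^2.$$
Use $|1-\hat\chi(\xi)|\le\min\{2,A\rho^g|\xi|\}$ and substitute $\zeta=\rho^j\xi$. Under the Dirichlet law,
$$\mathbb EY\le\sum_{j<M}2c_n^{-j}\int\frac{\min\{4,A^2\rho^{2(g-j)}\zeta^2\}}{1+10^{-4}\zeta^2}\,d\zeta+o(1)\le Cc^{-g}+o(1),\tag{10}$$
since the terms with $j<g$ vanish by dominated convergence.

In the perturbed model, Plancherel's theorem, (8) and (9) give, with probability $1-o(1)$,
$$\|h-h*\chi\|_2^2\le Y+o(1).\tag{11}$$

**5. Uncovered points.** With probability $1-o(1)$, for every simple $w$ of length $g$, at least half of the letters $a$ absent from $w$ satisfy $|m_{aw}-m_w|\le2s_w\le4\rho^g$. Indeed, given the matrices of $w$, each does so independently with probability at least $3/4$, and Hoeffding's inequality allows a union bound over $w$. Lemma 4.2 also gives $|f_T(\omega aw)-m_{aw}|\le4B\rho^g$ for all $\omega$.

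Consequently, each $t\in H(v)$ satisfies
$$\mu([t-A\rho^g,t+A\rho^g])\ge\tfrac12Nk^{-g},\qquad\text{so}\qquad(h*\chi)(t)\ge\frac N{4Ac_n^g}.$$
But $h=0$ almost everywhere outside $K(v)$. By (11), with probability $1-o(1)$,
$$|H(v)|\le16A^2c_n^{2g}N^{-2}\,Y+o(1).$$
This inequality involves only $T$, so Step 1 transfers it to the Dirichlet law. Truncate at $1$, take expectations and apply (10). ∎

### A.7 Proof of Theorem 5.1: Regularity Threshold and Memory

First let $0<c<\infty$, and write $P_*=1-e^{-\lambda(c)\varphi(y)}$. Note that $y_\varepsilon\to y$.

**1. Height of the branching process.** By Poisson thinning, $\mathcal B(R_n)$ reaches generation $g$ with probability $1-e^{-\lambda_g\varphi(y_\varepsilon)}$, where
$$\lambda_1=2c_nR_n,\qquad\lambda_{g+1}=c_n\int_{-R_n}^{R_n}\bigl(1-e^{-\lambda_g\varphi(x)}\bigr)dx.$$
This sequence is nonincreasing. The integrand is comparable to $\min\{1,\lambda_g\varphi\}$, and the set where $\lambda_g\varphi\ge1$ lies inside $[-R_n,R_n]$. So there is a constant $D\ge2$, independent of $n$, such that $x_g=\lambda_g^2$ satisfies
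$$D^{-1}\log x_g\le x_{g+1}\le D\log x_g\qquad\text{whenever }x_g\ge D.$$

Let $t_1=x_1$ and $t_{g+1}=\log t_g$. By induction, $t_g/(2D)\le x_g\le2Dt_g$ up to and including the first index with $t_g<4D^2$. Since $t_1\asymp\log^{10}n$, that index is $\log^*n+O(1)$.

At that index $\lambda_g$ is bounded, and $j$ steps earlier it exceeds a quantity tending to infinity with $j$. At later indices we use $\lambda_{g+1}\le\Phi_{c_n}(\lambda_g)$ and Definition 3.5. This gives
$$\lim_{j\to\infty}\liminf_n\lambda_{\log^*n-j}=\infty,\qquad\lim_{j\to\infty}\limsup_n\lambda_{\log^*n+j}\le\lambda(c).\tag{12}$$
Proposition 4.4 and Lemma 4.5 now yield
$$\lim_{j\to\infty}\liminf_n\mathbb P(d(L)>\log^*n-j)=1,\qquad\lim_{j\to\infty}\limsup_n\mathbb P(d(L)>\log^*n+j)\le P_*.\tag{13}$$

**2. Survival gives coverage.** We show that
$$\liminf_n\mathbb P(\tau\in K)\ge P_*.\tag{14}$$
We may assume $c>1$. Fix $R\ge1$ and $\theta$ with $\sqrt c<\theta<c\int_{-R}^R\varphi$.

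Consider $\mathcal B(R)$ with $c_n$ replaced by $c$. Nonroot particles have independent uniform positions. The descendants of one of them therefore form a Galton–Watson process with finite variance and mean $c\int_{-R}^R\varphi$. Let $q_R$ be its survival probability. Then $\Lambda_R=2Rcq_R$ is the positive solution of
$$\Lambda_R=c\int_{-R}^R\bigl(1-e^{-\Lambda_R\varphi(x)}\bigr)dx,$$
so $\Lambda_R\uparrow\lambda(c)$ as $R\to\infty$. On survival, the normalized population has a positive limit almost surely. Hence the probability $q_{R,g}$ of having at least $\theta^g$ descendants after $g$ generations tends to $q_R$.

Call a letter $a$ *fertile* if $|y_a|\le R$ and at least $\theta^g$ simple words $wa$ of length $g+1$ satisfy $|y_{wa}|\le R$. For fixed $g$, Proposition 4.4 gives
$$\liminf_n\mathbb P(\text{some letter is fertile})\ge1-e^{-2Rc\,q_{R,g}\,\varphi(y)}.\tag{15}$$

Suppose that $a$ is fertile, $\tau\notin K$ and $s_a/r_1\in[1/2,2]$. Put $v=\tilde v_a/s_a$ and $t=(\tau-m_a)/s_a$. Define $K(v)$ and $H(v)$ over the alphabet $\Sigma\setminus\{a\}$, with parameters $2R$, $g$ and $N=\theta^g$. Since $m_{wa}=m_a+s_am(T^wv)$ and $m_a+s_aK(v)\subseteq K$, we have $t\in H(v)\cap[-2R,2R]$.

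Given $\tilde v_a$ and the other matrices, Lemma 4.3(a) bounds the probability of this event by
$$8R\,r_1\,\Gamma_a\min\{1,|H(v)|\}.$$
The other matrices are independent of $\tilde v_a$. We may therefore average over them first, using Proposition 4.6, and then over $\tilde v_a$. Sum over $a$, using $k\,r_1\,\mathbb E\Gamma_a=O(1)$ and Lemma 4.2(b), to obtain
$$\limsup_n\mathbb P(\text{some letter is fertile and }\tau\notin K)\le C\,(c/\theta^2)^g,$$
with $C$ independent of $g$. Subtract this from (15). Letting $g\to\infty$ and then $R\to\infty$ proves (14).

**3. Conclusion.** By Proposition 4.1, nonregularity, $d(L)=\infty$ and $\tau\in K$ agree almost surely. So (13) and (14) give part 1. Subtracting (14) from the second estimate in (13) shows that $\mathbb P(\log^*n+j<d(L)<\infty)$ vanishes as $n\to\infty$ and then $j\to\infty$. With the first estimate in (13), this gives part 2.

Adding letters only enlarges $K$, and $\lambda(c)\to\infty$ as $c\to\infty$. The cases $c=0$ and $c=\infty$ follow by comparison. ∎

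### A.8 Proof of Corollary 6.1: Random Accepting Sets

Discard the exponentially unlikely event $p\notin[1/4,3/4]$, and condition on $F$. Put $i=n-2|F|$. Then
$$y_\varepsilon=\frac{i}{2\rho\sqrt{np(1-p)}},\qquad |y_\varepsilon|\ge|i|,$$
and $y_\varepsilon\to i\sqrt\alpha$ for fixed $i$.

If $|i|>R_n$, then $|\tfrac12-p|>R_nr_0$. By Lemma 4.5, outside a negligible event all strings of length at least three have one label, and $L$ is regular. Each value $i\equiv n\pmod 2$ with $|i|\le R_n$ has probability $(1+o(1))\sqrt{2/(\pi n)}$, uniformly. This proves the first assertion.

For $|i|\le R_n$, apply Proposition 4.4 and Lemma 4.5 with $g=g_n$. By (12), the conditional probability of nonregularity is at most
$$\lambda_{g_n}\varphi(y_\varepsilon)+O(n^{-1/9})\le C\varphi(i)+O(n^{-1/9}).$$
The error terms sum to $o(1)$ over these $i$, and $\varphi(i)$ is summable. Theorem 5.1 for each fixed $i$, followed by dominated convergence along each parity of $n$, gives the formula. ∎
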